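\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Vehicle Scheduling with Irrevocable Bookings\\ on Simple Routes of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Vehicle Scheduling Problem when trips are booked first come,
first served. Each vehicle at once receives a complete timetable or is refused,
and no timetable is ever changed. Routes visit no node twice, the separation
time is one unit, and the demand does not react to the scheduler's random
choices. For independent random requests at load $1-\delta$, we give a booking
rule that needs only $O(\delta^{-2}\log(2/\delta))$ units of slack per link to
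refuse each vehicle with probability at most $\delta$. The guarantee does not
depend on the route length or the network size, and the slack is optimal up to
the logarithm. For worst-case simultaneous requests with known congestion $C$,
dilation $D$ and $n$ node visits, a variant has makespan
$O(C+D+\mathrm{polylog}\,n)$ with high probability, using unit minimum link
times and constant slack. This is the Leighton--Maggs--Rao bound with
irrevocable decisions, and some dependence on $n$ is unavoidable. Our rule
varies a vehicle's speed even when there is no conflict to resolve. We prove
that every rule which leaves conflict-free plans unchanged needs slack
logarithmic in the route length.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Vehicle Scheduling Problem (VSP) of Gharibi, Waslander and
Boutaba \cite{GWB} models Unmanned Aerial Vehicles (UAVs) that fly given routes,
within given speed limits, and must be separated at intersections. They prove
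that it is NP-hard, give a heuristic for simultaneous requests, and leave the
dynamic problem and positive minimum speeds to future work. These two features
interact. A vehicle that cannot stop in the air needs to know before take-off
that its whole trip is clear. The natural arrangement is therefore a booking
system, in which each new flight is fitted around those already promised.

On a high level, we ask what such promises cost. There is a reason to expect the
cost to grow with the route. If an intersection is fully booked with probability
$p$, a route through $q\gg1/p$ intersections will meet many that are. A bounded
speed range lets a vehicle avoid an isolated obstacle, but earlier bookings can
line up into a wall that it cannot cross. We show that a suitable rule prevents
such walls, so that the length of the route no longer matters.

We first compare the problem with offline job shop scheduling and packet
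routing. Leighton, Maggs and Rao \cite{LMR} proved that packets on simple paths
can be delivered in $O(C+D)$ steps with bounded queues. Here the congestion $C$
is the largest number of paths through a resource, and the dilation $D$ is the
largest path length. Rothvo{\ss} \cite{Rot} gave a shorter proof. Both proofs
apply the Lov\'asz Local Lemma to all packets together, so all requests must be
known in advance. Haeupler et al.\ \cite{HMRST} maintain routing schedules under
updates through a dynamic local lemma, which resamples earlier choices. If
packets cannot wait at all, the makespan is hard even to approximate \cite{BMMS}.

Online packet routing is another related area. Following Rabani and Tardos
\cite{RT}, Ostrovsky and Rabani \cite{OR} achieve $O(C+D+\log^{1+\epsilon}n)$
steps by local control. These protocols decide as the packets move and promise no
timetable. The random delay algorithm of \cite{LMR} can be run as a booking rule.
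It takes $O(C+D\log n)$ steps and uses logarithmic slack on each link.

Finally, there is admission control under stochastic demand. Our setting is that
of an online contention resolution scheme \cite{FSZ}. When a request needs $q$
fixed resources, the standard guarantee is a fraction $1/(q+1)$ of the optimum
\cite{MRST}. For packets with end-to-end deadlines, Tsanikidis and Ghaderi
\cite{TG} obtain a fraction $1-\epsilon$ if all capacities are
$\Omega(\epsilon^{-2}\log(q/\epsilon))$. In VSP, slack plays the role of
capacity. We use the further freedom to drift in time along the route to remove
the dependence on $q$. We know of no earlier booking rule that does so.

\subsection{Our contribution}

Throughout, routes are simple and time is measured in separation times. The
demand and the booking order are independent of the rule's random choices.

\begin{itemize}
\item \emph{Refusals.} For independent requests at load $1-\delta$ and
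$s\geq c_0\delta^{-2}\ln(2/\delta)$, our rule changes the departure time, the
arrival time and each link time by at most $2s$. It refuses each vehicle with
probability at most $e^{-\delta^2s/32}$, on any route in any network. It needs to
know only $s$ (Theorem~\ref{th:main}).

\item \emph{Tardy vehicles.} Suppose the demand is independent with known
constant rates, and speeds and deadlines leave slack $5s$ per node. Over a long
horizon, booking attains a fraction $1-O(\sqrt{\log s/s})$ of the offline optimal
weight of on-time vehicles (Theorem~\ref{th:tardy}). A loss of
$\Omega(1/\sqrt s)$ is unavoidable, even at one intersection
(Theorem~\ref{th:single}).

\item \emph{Worst-case requests.} Suppose each node is requested at most
$(1-\delta)W$ times in any $W$ slots, with $W\geq\mathrm{poly}(1/\delta)$ known.
With slack depending only on $\delta$ and delay about $W$, a route of $q$ nodes
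is refused with probability at most $q\exp(-W^{\Omega(1)})$
(Theorem~\ref{th:worst}). This gives the makespan bound in the abstract. Without
a bound on $n$, a makespan of $(C-1)D$ can be forced (Theorem~\ref{th:size}).

\item \emph{Passive rules fail.} A rule that grants every conflict-free plan
unchanged refuses some long routes with probability close to one, at any positive
load and any fixed slack (Theorem~\ref{th:passive}).
\end{itemize}

Random delays on a hierarchy of scales come from \cite{LMR}, and we follow
\cite{Rot} in tracking conditional expected loads. Fixing variables while
limiting conditional probabilities is in the spirit of Beck \cite{Beck}.
Lemma~\ref{le:product} is a supermartingale form of the tail bound for read-$k$
families \cite{Fin,GLSS}, and the induction over scales is modeled on
renormalization in percolation. The new point is that a vehicle can avoid all
obstacles while keeping each of its random choices almost uniform. It then
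creates obstacles for later vehicles hardly more often than a vehicle moving
blindly, so evasive maneuvers do not cascade.

\section{Problem Definition}

Informally, vehicles come to a booking desk one at a time. Each has a route and
some freedom in its timing. The desk either fixes all of its time stamps or turns
it away.

\begin{definition}[Online VSP]
A vehicle has a route $v^1,\dots,v^q$ of distinct nodes, a trip request time $r$,
a deadline $d$, and link bounds $0\leq\tau^i_{min}\leq\tau^i_{max}$. Its
timetable $t^1,\dots,t^q$ must satisfy
\[
t^1\geq r,\qquad \tau^i_{min}\leq t^{i+1}-t^i\leq\tau^i_{max}.
\]
Time stamps of different vehicles at the same node must differ by at least $1$.
A \emph{booking rule} sees the vehicles one at a time, in an arbitrary order that
is fixed in advance. Before seeing the next vehicle, it gives the current one a
permanent timetable or refuses it. A vehicle is \emph{tardy} if it is refused or
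$t^q>d$. It has \emph{slack} $z$ if $\tau^i_{max}-\tau^i_{min}\geq z$ on all
links and $d\geq r+\sum_i\tau^i_{min}+zq$.
\end{definition}

As in \cite{GWB}, links have unlimited capacity and allow overtaking. Integer
times are called \emph{slots}.

\begin{definition}[Plans]
A \emph{plan} is a route together with slots $\theta^1,\dots,\theta^q$. A
timetable is \emph{$\sigma$-close} to the plan if its first stamp, its last stamp
and each of its link times differ from those of the plan by at most $\sigma$.
\end{definition}

For an integer $s\geq1$, the \emph{standard plan} of a vehicle is
\[
\theta^1=\lceil r\rceil+2s,\qquad
\theta^{i+1}-\theta^i=\lceil\tau^i_{min}\rceil+2s .
\]
If the vehicle has slack $5s$, every timetable that is $2s$-close to this plan
respects its request time, its speed limits and its deadline. It therefore
suffices to book plans.

\begin{definition}[Random demand]
A \emph{random demand} is a fixed finite list of plans, of which the $j$th is
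requested with probability $p_j$, independently. Plans that are translates in
time have the same \emph{type}. Let $q_a$ be the number of nodes of type $a$, and
let $\lambda_a(v,t)$ be the sum of $p_j$ over the plans of type $a$ that visit
$v$ in slot $t$. The \emph{load} is
\[
\max_{v,t}\ \sum_a\ \max_{0\leq h\leq2\sqrt{q_a}}\lambda_a(v,t-h).
\]
\end{definition}

If each type has a constant rate, the load is the expected number of visits per
slot at the busiest node. If rates vary, each type is counted at its local peak.

\section{Impossibility proofs}

We begin with three limits on what a booking rule can do. In this section
$\sigma$ is a positive integer.

\begin{theorem}\label{th:single}
There is a random demand at a single node, with constant rate $1$ and slack
$\sigma$, on which every booking rule makes an expected fraction at least
$\frac1{8\sqrt\sigma}-\frac1{4\sigma}$ of the demand tardy. An offline schedule
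makes an expected fraction at most $\frac1{4\sigma}$ tardy.
\end{theorem}

\begin{proof}
Each slot $r\in\{0,\dots,2\sigma^2-1\}$ has two potential vehicles, each present
with probability $1/2$ and on time in $[r,r+\sigma]$. Fractions refer to the
expected demand $2\sigma^2$. Cut the horizon into $\sigma$ half-open cells of
length $2\sigma$. The vehicles in the second halves of the cells are presented
first. Let $\ell$ be the expected number of these that are tardy, and let
$2\sigma-c_m$ of them be booked in cell $m$. At most $\sigma$ are on time after
the last cell, so
\[
\ell\geq\sum_m\E(c_m-\sigma)-\sigma .
\]

The first half of cell $m$ now brings $X\sim\mathrm{Bin}(2\sigma,1/2)$ vehicles,
which can be on time only inside the cell. Given $c_m$, at least
$g(c_m)=\E(X-c_m)_+$ of them are tardy on average. The function $g$ is convex and
has subgradient $-1/2$ at the median $\sigma$. Also
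$g(\sigma)=\frac\sigma2\binom{2\sigma}{\sigma}4^{-\sigma}\geq\sqrt\sigma/4$. The
expected number of tardy vehicles is thus at least
\[
\ell+\sigma^{3/2}/4-(\ell+\sigma)/2\geq\sigma^{3/2}/4-\sigma/2 .
\]

Offline, serve the vehicles in order of $r$, and drop the newest whenever more
than $\sigma$ would be left waiting. The queue length is a monotone Markov chain
on $\{0,\dots,\sigma\}$ with uniform stationary law, started at $0$. A slot
therefore has a drop with probability at most $1/(4(\sigma+1))$.
\end{proof}

Thinning this demand by the factor $1-\delta$ shows that refusal probability
$\delta$ at load $1-\delta$ requires slack $\Omega(\delta^{-2})$ as $\delta\to0$.

Call a rule \emph{passive} if it grants a plan unchanged whenever the plan
conflicts with no earlier booking.

\begin{theorem}\label{th:passive}
Let $0<\rho\leq1$ and $q\geq2$. On a two-way line with $q$ nodes there is a random
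demand of load at most $\rho$ with the following property. Every passive rule
that books $\sigma$-close timetables refuses a certain plan, when it is
requested, with probability at least
\[
1-\big(1-(\rho/2)^{6\sigma}\big)^{\lfloor(q-1)/3\rfloor}.
\]
\end{theorem}

\begin{proof}
All planned link times are $2\sigma$ and all probabilities are $\rho/2$. For each
slot $h$ with $|h|\leq\sigma(q-1)$, a westbound plan visits node $i$ at time
$h+2\sigma(q-i)$. These plans come first. They do not conflict with each other,
so they are granted unchanged. The last plan is eastbound and leaves node $1$ at
time $0$.

For a $\sigma$-close eastbound timetable put $\psi_i=t^i-2\sigma(q-i)$. Then
$\psi_1\leq-\sigma(q-1)$, $\psi_q\geq\sigma(q-1)$, and
$\psi_{i+1}-\psi_i\leq5\sigma$. If $6\sigma$ consecutive values of $h$ were
requested, some $\psi_i$ is within $1/2$ of one of them, which is a conflict at
node $i$. There are $\lfloor(q-1)/3\rfloor$ disjoint runs of this length.
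\end{proof}

So at a fixed load, passive rules need $\sigma=\Omega(\log q)$.

\begin{theorem}\label{th:size}
Let $C\geq2$ and $D\geq1$. For every booking rule, randomized or not, there is a
finite instance with $r=0$, $\tau_{min}=1$, $\tau_{max}=\infty$, routes of $D$
nodes and at most $C$ visits per node, on which, with probability at least $1/2$,
some vehicle is refused or finishes at time $(C-1)D$ or later.
\end{theorem}

\begin{proof}
Call such a vehicle \emph{late}, and let $Z_i=[(i-1)(C-1),i(C-1))$. A vehicle
that is not late has $t^i\in Z_i$ for the least $i$ with $t^i<i(C-1)$. Call this
$i$ its \emph{index}. A late vehicle has index $1$ by convention.

We build a random instance on a large complete digraph, in rounds. We keep $D$
disjoint stocks of nodes, all of the same size, and numbers $h_1,\dots,h_D$ such
that each node in stock $i$ has had exactly $h_i$ visits. Initially the size is
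$M=(2D)^{CD}$ and all $h_i$ are $0$.

In a round with stock size $m$, send $m/2$ vehicles on disjoint routes, each
taking its $i$th node from stock $i$. Guess the index of each vehicle uniformly
and independently. Some $i$ is guessed at least $m/(2D)$ times. Replace stock $i$
by the $i$th nodes of $m/(2D)$ vehicles with this guess, and increase $h_i$ by
one. Shrink each other stock to $m/(2D)$ nodes not used in this round. Stop when
some $h_i$ equals $C$. This takes at most $CD$ rounds and $M$ vehicles, and no
node gets more than $C$ visits.

A guess is independent of everything the rule has seen when it books that
vehicle. So all guesses are right with probability at least $D^{-M}$. In that
case some vehicle is late, since otherwise a node would have $C$ stamps in one
$Z_i$, which the separation forbids. Repeat the construction $D^M$ times on fresh
nodes. Some vehicle is then late with probability at least $1-1/e$. The instance
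depends only on the guesses, which we fix by averaging.
\end{proof}

\section{Scheduling algorithms}

\subsection{Baseline algorithm: FRAMES}

At every node, group the slots into consecutive \emph{frames} of $s$ slots. A
frame is \emph{full} if all its slots are booked. FRAMES refuses a plan if one of
its slots lies in a full frame. Otherwise it books a free slot in the planned
frame at each node.

We will use the following Chernoff bound. If independent variables
$Z_j\in[0,1]$ have total mean at most $m\leq A$, and $0\leq g\leq2A$, then
\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum_jZ_j\geq m+g\Big]\leq e^{-g^2/(4A)}.
\end{equation}
Hence at load $1-\delta$, FRAMES refuses a plan with probability at most
$qe^{-\delta^2s/4}$. Our aim is to remove the factor $q$.

\subsection{Main algorithm: DRIFT \& FRAMES}

The algorithm adds a slowly varying drift to the plan and then books as FRAMES
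does. We assume that $s$ exceeds a large absolute constant. Put $A_0=s$, $L_0=1$,
and for $k\geq1$,
\[
A_k=A_{k-1}^8,\qquad L_k=A_k^2,\qquad \varepsilon_k=(4A_{k-1})^{-3}.
\]

\emph{Segments.} The level-$k$ segments of a route are the nonempty sets of
positions
\[
S_{k,m}=\{i\in\{1,\dots,q\}: mL_k<i\leq(m+1)L_k\}.
\]
The level-$(k-1)$ segments inside $S_{k,m}$ are its \emph{children}. Some
segments are declared \emph{inner}, including all those of level $0$. For
$k\geq1$ we use one of two layouts, the same for all vehicles.
\begin{itemize}
\item \emph{Pinned layout:} $S_{k,m}$ is inner if $m\geq2$ and $(m+3)L_k\leq q$.
Here we put $K=\infty$.
\item \emph{Free layout with $K$ levels:} $S_{k,m}$ is inner if $k\leq K$.
\end{itemize}

Each inner $S_{k,m}$ with $k\geq1$ has a \emph{bump} $\phi_{k,m}$. This function
is $1$ on $[mL_k,(m+1)L_k]$, is $0$ outside $((m-1)L_k,(m+2)L_k)$, and is linear
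in between. A bump \emph{affects} the positions where it is positive. So a bump
affects at most three segments of its level, and a segment is affected by at most
three bumps of its level. The bumps of one level sum to at most $2$.

The \emph{depth} of a position is the highest level of an inner segment that
contains it. Both layouts have the following properties.
\begin{itemize}
\item[(P1)] Children of inner segments are inner.
\item[(P2)] No bump of level above $k$ affects a position of depth below $k$.
\item[(P3)] For $k\leq K$, a route has at most $5L_k$ positions of depth below $k$.
\end{itemize}
They are immediate in the free layout. In the pinned layout, a position in a
non-inner level-$k$ segment satisfies $i\leq2L_k$ or $i>q-3L_k$. A bump of level
$l>k$ is positive only in $(L_l,q-L_l)$, and $L_l\geq3L_k$. All three properties
follow.

\emph{Drift.} Each bump gets an \emph{amplitude}
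$x_{k,m}\in\{0,\dots,A_k-1\}$. The \emph{level-$k$ base} is
\[
\beta_k(i)=\theta^i+\sum_{l>k}\sum_m x_{l,m}\phi_{l,m}(i),
\]
and the \emph{target} at position $i$ is the slot $\lfloor\beta_0(i)\rfloor$. For
$k\geq1$ we have $0\leq\beta_{k-1}-\beta_k\leq2A_k$. Hence the windows
\begin{equation}\label{eq:window}
J_k(i)=\big[\lfloor\beta_k(i)\rfloor,\ \lfloor\beta_k(i)\rfloor+3A_k\big),
\quad k\geq1,
\end{equation}
contain the target and satisfy $J_k(i)\subseteq J_{k+1}(i)$. We write $\Pr_0$ for
the law under which all amplitudes are independent and uniform.

\emph{Blocked segments.} Let $S$ be an inner segment of level $k$ and let $\beta$
be a real function on $S$. We define recursively when $S$ is \emph{blocked under}
$\beta$.
\begin{itemize}
\item For $k=0$ and $S=\{i\}$, it is blocked if the slot
$\lfloor\beta(i)\rfloor$ lies in a full frame of $v^i$.
\item For $k\geq1$, let $F_S$ be the event that some child of $S$ is blocked under
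$\beta+\sum_mx_{k,m}\phi_{k,m}$. Then $S$ is blocked if
$\Pr_0[F_S]>\varepsilon_k$.
\end{itemize}
By induction, further bookings never unblock a segment.

\emph{The rule.} A requested plan is handled in three phases.
\begin{enumerate}
\item \emph{Test.} For each maximal inner segment $S$, of level $k$ say, and each
possible restriction of $\beta_k$ to $S$, test whether $S$ is blocked. Refuse the
vehicle if any test says so. By (P2), $S$ needs at most $A_{k+1}^2$ tests.

\item \emph{Drift.} Draw the amplitudes one at a time, from the highest level
down. At level $k$, consider the events $F_S$ of the inner level-$k$ segments
under $\beta_k$, and their $\Pr_0$-probabilities given the amplitudes drawn so
far. A value of the next amplitude is \emph{allowed} if it multiplies none of
these probabilities by more than $3A_{k-1}$. Draw an allowed value uniformly.

\item \emph{Book.} At each node, book a free slot in the frame of the target.
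\end{enumerate}

\begin{lemma}\label{le:rule}
Each level-$k$ amplitude has at least $(1-1/A_{k-1})A_k$ allowed values, and
Phase 3 always succeeds. Each stamp is within $s$ of its target, and each link
time is within $2s$ of the plan. In the pinned layout the timetable is
$2s$-close to the plan.
\end{lemma}

\begin{proof}
An amplitude influences at most three events $F_S$. By Markov's inequality, each
excludes at most a fraction $1/(3A_{k-1})$ of its values.

We show by downward induction that no inner level-$k$ segment is blocked under
$\beta_k$. Maximal segments were tested in Phase 1. Any other inner segment is a
child of an inner segment $S$, of level $l$ say, which is not blocked. The
probability of $F_S$ starts at $\varepsilon_l$ or less and changes at most three
times. It ends at no more than $(3A_{l-1})^3\varepsilon_l<1$, so $F_S$ does not
occur. The case $k=0$ says that no target lies in a full frame.

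Across one link, at most one bump per level rises and at most one falls. So the
drift changes by at most $\sum_{k\geq1}A_k/L_k\leq1$, and its integer part by at
most $1$. Phase 3 moves each stamp by at most $s-1$. In the pinned layout the
drift vanishes at positions $1$ and $q$.
\end{proof}

\subsection{Complexity}

Tabulating $F_S$ for a level-$k$ segment by direct recursion takes at most
$|S|\prod_{l=1}^kA_l^3\leq|S|A_k^4$ frame lookups. If $k$ is the highest level
with a bump, Phases 1 and 2 therefore take $O(qA_k^4)$ lookups. In the pinned
layout $A_k^2\leq q/5$, so this is $O(q^3)$. The rule reads only the bookings on
the vehicle's own route.

\section{Analysis}

\subsection{Notations}

Fix $0<\delta<1$ and $s\geq c_0\delta^{-2}\ln(2/\delta)$. We take the absolute
constant $c_0$ so large that
\begin{equation}\label{eq:s}
s^{300}\leq e^{\delta^2s/32}
\end{equation}
and that $s$ exceeds every absolute constant needed below. In particular
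$\delta\geq s^{-1/2}$. Run the rule on a random demand. This section makes no
assumption on the load. The words \emph{full} and \emph{blocked} now refer to the
state at the end of the run.

We view the run as a sequence of \emph{steps}. The first step of vehicle $j$, its
\emph{coin}, reveals the indicator $a_j$ that it is requested and passes Phase 1.
Given the past, $a_j=1$ with probability at most $p_j$. Then comes one step for
each amplitude. These steps are void if $a_j=0$.

Suppose vehicle $j$ visits $v$ at position $i$, with target $y$. If the depth of
$i$ is at least $k$, put
\[
\mu_j^k(v,t)=a_j\Pr\nolimits_0[\,y=t\mid\text{amplitudes of levels}>k\,].
\]
If the depth is below $k$, put $\mu_j^k(v,t)=p_j\Pr_0[y=t]$. Let
$\Lambda_k(v,t)=\sum_j\mu_j^k(v,t)$. Thus $\Lambda_0$ counts the actual targets,
while $\Lambda_k$ is deterministic for large $k$. For $k\geq1$, call the point
$(v,t)$ \emph{$k$-light} if
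\[
\Lambda_k(v,t)\leq\rho_k:=1-\delta+A_k^{-1/4}.
\]
Note that $\rho_k\leq1$.

For $k\geq1$, a non-void step of a vehicle \emph{$k$-touches} $(v,t)$ if the
vehicle visits $v$ at a position $i$ with $t\in J_k(i)$, and either
\begin{itemize}
\item the step draws the amplitude of a bump of level at most $k$ that affects
$i$, or
\item the step is the coin and $i$ has depth below $k$.
\end{itemize}
The set of points that a step $k$-touches is known before the step. For a coin
this follows from (P2). By \eqref{eq:window} the set grows with $k$. By (P3), for
$k\leq K$ its size is at most
\begin{equation}\label{eq:touch}
5L_k\cdot3A_k=15A_k^3 .
\end{equation}

\subsection{Certificates}

Every vehicle reacts to the earlier ones, so distant events need not be
independent. The following notion replaces independence.

\begin{definition}[Certificate]
Let $U$ be a fixed set of points. A \emph{$k$-certificate on $U$} for an event $E$
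is a nonnegative supermartingale, indexed by the steps, that changes only at steps
which $k$-touch a point of $U$, and ends at $1$ or more whenever $E$ occurs. Its
initial value is its \emph{cost}.
\end{definition}

The cost bounds $\Pr[E]$. A sum of certificates is a certificate for the union of
the events on the union of the sets. A $k$-certificate is also a
$(k+1)$-certificate.

\begin{lemma}\label{le:product}
Let $E_1,\dots,E_A$ have $k$-certificates on $U_1,\dots,U_A$, each of cost at most
$\varepsilon/2$. Suppose that no step $k$-touches more than $R$ of these sets.
Then the event that at least $\varepsilon A$ of the $E_x$ occur has a
$k$-certificate on $\bigcup_xU_x$ of cost at most $e^{-\varepsilon A/(6R)}$.
\end{lemma}

\begin{proof}
Let $M_x$ be the certificates and put
\[
M=2^{-\varepsilon A/R}\prod_x(1+M_x)^{1/R}.
\]
Before each step we know a set of at most $R$ indices outside which no $M_x$ can
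change. The step multiplies each $1+M_x$ by a ratio of conditional mean at most
$1$. By the inequality of arithmetic and geometric means, padding with ratios
equal to $1$, the same is true of $M$. On the event in question $M$ ends at $1$ or
more. It starts at no more than
$\exp((\frac12-\ln2)\varepsilon A/R)\leq e^{-\varepsilon A/(6R)}$.
\end{proof}

\begin{lemma}\label{le:load}
(a) The event that a given frame is full, although all its points are $1$-light,
has a $1$-certificate on that frame of cost at most $e^{-\delta^2s/16}$.

(b) For $k\geq2$, the event that a given point is $k$-light but not
$(k-1)$-light has a $k$-certificate on that point of cost at most
$e^{-\sqrt{A_{k-1}}/16}$.
\end{lemma}

\begin{proof}
We treat (a) as the case $k=1$. Let $v$ be the node, $A=A_{k-1}$ and
$\alpha=(1-1/A)^{-1}$, so that $\alpha^3\leq1+4/A$. The index $j$ runs over the
vehicles that visit $v$ at depth at least $k-1$.

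In (a), let $Z_j$ and $z_j$ be the sums of $\mu_j^0$ and $\mu_j^1$ over the frame.
Put $m=\rho_1s$ and $g=\delta s/2$. Since $\alpha^3\rho_1\leq1-\delta+5/s$, we
have $\alpha^3m+g\leq s$.

In (b), let $Z_j=A\mu_j^{k-1}(v,t)$ and $z_j=A\mu_j^k(v,t)$. The visit lies in an
inner level-$(k-1)$ segment, and the amplitude of that segment is added to the
target with coefficient $1$. Hence $Z_j\leq1$. The remaining vehicles contribute
the same deterministic amount $w$ to $\Lambda_{k-1}$ and $\Lambda_k$. We may
assume $w\leq\rho_k$, as otherwise the event is empty. Put $m=A(\rho_k-w)$ and
$g=A^{3/4}/2$. Since
\[
\rho_{k-1}-\alpha^3\rho_k\geq A^{-1/4}-A^{-2}-4/A\geq A^{-1/4}/2,
\]
we have $\alpha^3m+g\leq A(\rho_{k-1}-w)$.

In both cases $Z_j\in[0,1]$ and $\alpha^3m\leq A$, and the event implies
\begin{equation}\label{eq:event}
\sum_jz_j\leq m,\qquad\sum_jZ_j\geq\alpha^3m+g .
\end{equation}

Call a step of $j$ \emph{relevant} if it draws one of the at most three level-$k$
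amplitudes that affect the visit, or if it is the coin and the depth is exactly
$k-1$. The number $z_j$ is known before the first relevant step. From then on,
$Z_j$ is determined by the relevant steps. For depth $k-1$ this uses (P2). Let
$\hat Z_j$ be the mean of $Z_j$ when the relevant steps still to come are replaced
by independent ones, with uniform amplitudes and a coin of probability $p_j$. Then
$\hat Z_j$ starts at $z_j$ and ends at $Z_j$.

Let $\lambda=g/(2A)\leq1$ and $\gamma=e^\lambda-1$. Define a factor $G_j$ that
equals $1$ until the first relevant step of $j$. If $\sum_{j'\leq j}z_{j'}>m$, it
stays $1$. Otherwise it continues as
\[
G_j=\frac{1+\gamma\alpha^{3-h}\hat Z_j}{1+\gamma\alpha^3z_j},
\]
where $h$ is the number of relevant amplitudes drawn so far. By
Lemma~\ref{le:rule}, whatever the past, drawing such an amplitude multiplies the
conditional mean of $\hat Z_j$ by at most $\alpha$. The coin does not increase
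it. Each step belongs to one vehicle, so $\prod_jG_j$ is a supermartingale.

The factor $G_j$ changes only at a relevant step before which $\hat Z_j>0$. The
target can then still fall on the given frame or point, so by \eqref{eq:window}
the step $k$-touches it.

By convexity $1+\gamma Z_j\geq e^{\lambda Z_j}$. Also
$\gamma\leq\lambda+\lambda^2$. Under \eqref{eq:event}, the product therefore ends
at no less than
\[
e^{\lambda(\alpha^3m+g)-\gamma\alpha^3m}\geq e^{\lambda g-\lambda^2A}
=e^{g^2/(4A)} .
\]
Dividing the product by this number gives the certificate.
\end{proof}

\subsection{Blocked segments are rare}

For a level-$k$ segment $S$ of a route, with $k\geq1$, and a function $\beta$ on
$S$, define the \emph{region}
\[
U(S,\beta)=\{(v^i,t): i\in S,\ |t-\beta(i)|\leq3A_k\}.
\]
It has at most $7A_k|S|\leq7A_k^3$ points. It contains the regions of the children
of $S$ for every choice of the level-$k$ amplitudes. Put
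\[
b_0=e^{-\delta^2s/16},\quad b_1=7A_1^3b_0,\quad
b_k=e^{-A_{k-1}^{1/3}}\ \ (k\geq2).
\]
For $k\geq2$ we have
\begin{equation}\label{eq:small}
L_kb_{k-1}\leq\varepsilon_k/2 .
\end{equation}
For $k=2$ this follows from \eqref{eq:s}. For $k\geq3$ it holds because
$L_k/\varepsilon_k$ is a fixed polynomial in $A_{k-2}$.

\begin{lemma}\label{le:blocked}
Fix an inner segment $S$ of level $k\geq1$ and a function $\beta$ on $S$. Let
$B(S,\beta)$ be the event that $S$ is blocked under $\beta$ and all points of
$U(S,\beta)$ are $k$-light. Then $B(S,\beta)$ has a $k$-certificate on
$U(S,\beta)$ of cost at most $b_k$.
\end{lemma}

\begin{proof}
If $k=1$ and $S$ is blocked, some frame inside the region is full. We add the
certificates of Lemma~\ref{le:load}(a) over these frames.

Let $k\geq2$. By Lemma~\ref{le:load}(b), the event that some point of the region
is $k$-light but not $(k-1)$-light has a certificate of cost at most
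$7A_k^3e^{-\sqrt{A_{k-1}}/16}$. It remains to cover the case that $S$ is blocked
and the whole region is $(k-1)$-light.

Fix values for the amplitudes of the at most two neighboring level-$k$ bumps, and
let $\beta'$ be $\beta$ plus their contribution. The bump of $S$ equals $1$ on
$S$, so giving it amplitude $x$ produces $\beta'+x$. For $0\leq x<A_k$ let
\[
E_x=\bigcup_{S'}B(S',\beta'+x),\qquad U_x=\bigcup_{S'}U(S',\beta'+x),
\]
where $S'$ runs over the children of $S$. By (P1), induction and
\eqref{eq:small}, $E_x$ has a $(k-1)$-certificate on $U_x$ of cost at most
$\varepsilon_k/2$.

The route is simple, so a point lies in $U_x$ for at most $7A_{k-1}$ values of
$x$. By \eqref{eq:touch}, a step $(k-1)$-touches at most $R=105A_{k-1}^4$ of the
sets $U_x$. We have $\varepsilon_kA_k/(6R)=A_{k-1}/40320$. By
Lemma~\ref{le:product}, the event that at least $\varepsilon_kA_k$ of the $E_x$
occur has a certificate of cost at most $e^{-A_{k-1}/40320}$.

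In the remaining case, averaging in the definition of a blocked segment shows that
this event occurs for one of the at most $A_k^2$ choices of $\beta'$. The total
cost is at most
\[
7A_k^3e^{-\sqrt{A_{k-1}}/16}+A_k^2e^{-A_{k-1}/40320}\leq b_k .\qedhere
\]
\end{proof}

\section{Performance Results}

\subsection{Random demand}

\begin{theorem}\label{th:main}
There is an absolute constant $c_0$ such that the following holds. Let
$0<\delta<1$ and let $s\geq c_0\delta^{-2}\ln(2/\delta)$ be an integer. On every
random demand with simple routes and load at most $1-\delta$, DRIFT \& FRAMES with
the pinned layout books conflict-free timetables that are $2s$-close to their
plans. Each plan, given that it is requested, is refused with probability at most
$e^{-\delta^2s/32}$.
\end{theorem}

\begin{proof}
The timetables use distinct slots and are $2s$-close by Lemma~\ref{le:rule}.

The $\Pr_0$-law of the drift depends only on the type of a plan. The highest level
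with a bump has $A_k^2\leq q/5$, so the drift lies in $[0,2\sqrt q]$. Hence for
large $l$, the contribution of type $a$ to $\Lambda_l(v,t)$ is a weighted average
of $\lambda_a(v,t-h)$ over $0\leq h\leq2\sqrt{q_a}$. So every point is $l$-light
for all large $l$. A point that is not $k$-light must then be $l$-light but not
$(l-1)$-light for some $l>k$. By Lemma~\ref{le:load}(b), this has probability at
most $2e^{-\sqrt{A_k}/16}$.

Consider a test of Phase 1, which concerns a fixed segment and a fixed base.
Evaluate it in the final state. At level $k\geq1$, by Lemma~\ref{le:blocked}, the
segment is blocked with probability at most
\[
b_k+14A_k^3e^{-\sqrt{A_k}/16}\leq2b_k .
\]
At level $0$, Lemma~\ref{le:load}(a) gives the bound
$b_0+2se^{-\sqrt{A_1}/16}\leq2b_0$.

By (P3), a plan has at most $5L_{k+1}$ maximal inner segments of level $k$, however
long its route is. So it has at most $5A_{k+1}^4$ tests of level $k$. The
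probability that some test finds a blocked segment is at most
\[
10\sum_{k\geq0}A_{k+1}^4b_k\leq(10s^{32}+70s^{280})b_0+e^{-s}\leq s^{300}b_0 .
\]
By \eqref{eq:s} this is at most $e^{-\delta^2s/32}$. Bookings never unblock a
segment, so the bound also holds for the state just before the plan's turn. That
state is independent of whether the plan is requested.
\end{proof}

\subsection{Number of tardy vehicles}

We now allow any amount of overload. A \emph{class} $a$ specifies a route, link
bounds, a relative deadline $d-r\leq\Delta$, and a weight $w_a\geq0$. For each
class and each $r\in\{0,\dots,T-1\}$ there are potential vehicles whose
probabilities sum to a known rate $\lambda_a$. All potential vehicles appear
independently.

\begin{theorem}\label{th:tardy}
Suppose that all classes have simple routes and slack $5s$, for an integer
$s\geq2$. There is a booking rule whose expected weight of on-time vehicles is at
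least
\[
\Big(1-c\sqrt{\ln s/s}\Big)\frac{T}{T+\Delta}
\]
times that of the offline optimum, where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $x$ maximize $V=\sum_aw_ax_a$ subject to $0\leq x_a\leq\lambda_a$ and
$\sum_{a\ni v}x_a\leq1$ for every node $v$. In any schedule, on-time vehicles visit
a node at most $T+\Delta$ times. So the expected numbers of on-time vehicles per
class, divided by $T+\Delta$, are feasible for this program. The expected offline
optimum is thus at most $(T+\Delta)V$.

Put $\delta=\frac c2\sqrt{\ln s/s}$. We may assume $\delta<1/2$. For large $c$,
Theorem~\ref{th:main} applies and $e^{-\delta^2s/32}\leq\delta$. Pass the standard
plan of each class-$a$ vehicle to DRIFT \& FRAMES with probability
$(1-\delta)x_a/\lambda_a$, and refuse the vehicle otherwise. The plans passed on
form a random demand of load at most $1-\delta$, and every booked vehicle is on
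time. The expected on-time weight is at least $(1-\delta)^2TV$.
\end{proof}

By Theorem~\ref{th:single}, the loss is optimal up to a factor $O(\sqrt{\log s})$.

\subsection{Worst-case demand and makespan}

\begin{theorem}\label{th:worst}
There is an absolute constant $c_1$ such that the following holds. Let
$0<\delta<1$, $s=\lceil16c_0\delta^{-2}\ln(8/\delta)\rceil$, and let
$W\geq(2/\delta)^{c_1}$ be an integer. Consider any fixed list of plans with simple
routes in which each node has at most $(1-\delta)W$ planned visits in any $W$
consecutive slots. A booking rule that knows only $\delta$ and $W$ refuses each
plan of $q$ nodes with probability at most $q\exp(-W^{1/200})$. Its timetables
satisfy $\theta^i-s\leq t^i\leq\theta^i+W+s$, and their link times are within $2s$
of the plan.
\end{theorem}

\begin{proof}
Let $K$ be the largest level with $3A_K\leq\delta W/2$. For large $c_1$ we have
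$K\geq2$. Delay each plan by an independent uniform integer in $[0,W-3A_K)$, and
book it with the free layout with $K$ levels. Lemma~\ref{le:rule} and
\eqref{eq:window} give the claims on the timetables.

Given all the delays, we have a demand with every $p_j=1$. We apply the analysis
with $\delta/4$ in place of $\delta$. Fix a vehicle. It has one test for each of
its level-$K$ segments, with its delayed plan as the base. By
Lemma~\ref{le:blocked}, the probability that it is refused while all these regions
are $K$-light is at most $qb_K$.

Now condition only on this vehicle's delay. This fixes the at most $7qA_K$ points
of its regions. Let $(v,t)$ be one of them. The vehicle itself contributes at most
$1/A_K$ to $\Lambda_K(v,t)$. Replacing each $a_j$ by $1$ bounds the other
contributions by independent variables in $[0,1/A_K]$. Each has mean at most
$1/(W-3A_K)$, and vanishes unless the original planned slot lies in $(t-W,t]$.
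Their total mean is therefore at most
\[
\frac{(1-\delta)W}{W-3A_K}\leq\frac{1-\delta}{1-\delta/2}\leq1-\frac\delta2 .
\]
If the point is not $K$-light, their sum exceeds $1-\delta/4$. By
\eqref{eq:chernoff}, this has probability at most $e^{-\delta^2A_K/64}$.

The refusal probability is thus at most
$qb_K+7qA_Ke^{-\delta^2A_K/64}\leq2qb_K$. By the choice of $K$,
$A_{K-1}^{64}=A_{K+1}>\delta W/6$. So
$2b_K\leq2\exp(-(\delta W/6)^{1/192})\leq\exp(-W^{1/200})$ for large $c_1$.
\end{proof}

\begin{corollary}
Let $\delta$ and $s$ be as in Theorem~\ref{th:worst}. Suppose that all vehicles
have request time $0$, simple routes, and $\tau_{max}-\tau_{min}\geq5s$ on every
link. Suppose that there are at most $C$ visits per node and $n\geq2$ visits in
total, with $C$ and $n$ known. With probability at least $1-1/n$, a booking rule
refuses no vehicle and has makespan at most
\[
\frac{C}{1-\delta}+\max_j\Big(\sum_i\tau^i_{min,j}+5sq_j\Big)
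+\Big(\frac{2\log_2 n}{\delta}\Big)^{O(1)} .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:worst} to the standard plans with
$W=\lceil\max\{C/(1-\delta),(2/\delta)^{c_1},(2\ln n)^{200}\}\rceil$. The refusal
probabilities sum to at most $n\cdot n^{-2}$.
\end{proof}

For packet routing, regard each edge as a node and take $\tau_{min}=1$ and
$\delta=1/2$. The schedule has length $O(C+D+\mathrm{polylog}\,n)$, and a packet
that has started waits $O(1)$ steps per edge. Each packet's schedule is fixed
before the next path is revealed.

\section{Discussion and future work}

Our constants are very large, and we have run no experiments. The results are
asymptotic. They do suggest a principle that could be tested in practice. A
scheduler should vary speeds slightly even in the absence of conflicts, so that
platoons formed by chance do not last long enough to become walls.

Two quantitative gaps remain. One is the factor $\sqrt{\log s}$ between
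Theorems~\ref{th:single} and~\ref{th:tardy}. The other is the dependence of the
makespan on $n$. Theorem~\ref{th:size} shows that it cannot be removed, but we have
not determined its order.

The proof uses three features of the model. Routes are simple, so one vehicle
contributes little to any one node. Vehicles may overtake on links, since their
drifts are chosen separately. Routes are also chosen without seeing the bookings,
so an operator cannot aim at the rare full frames. We do not know whether
Theorem~\ref{th:main} has an analogue on single-lane links.

\section{Conclusion}

We studied VSP on simple routes when every timetable is final as soon as it is
issued. For independent random demand below capacity, we gave a booking rule whose
slack and refusal probability depend only on the spare capacity, and not on the
route or the network. Up to a logarithm, it needs no more slack than a single
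intersection does. The same method gives a near-optimal weight of on-time vehicles
under steady demand. For worst-case requests fixed in advance, it gives the
congestion plus dilation bound up to an additive polylogarithmic term.

\end{document}
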